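# An exact primal regularity criterion for semialgebraic and piecewise smooth Lipschitz mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Clarke–Pourciau test for linear openness of a Lipschitz mapping between finite-dimensional spaces asks that every scalarization increase along some fixed direction. It is far from necessary. We replace the fixed direction by a bounded divergence-free vector field. The resulting test is sufficient for all Lipschitz mappings. Our main result is that it is also necessary, and gives the exact rate of surjection, for semialgebraic Lipschitz mappings, their compositions with inner $C^1$ mappings, and Lipschitz selections of finitely many such compositions. For functions of this class, fields of nonnegative divergence determine the limiting subdifferential, just as constant fields determine Clarke's. Such a function is regular if and only if it solves a uniformly elliptic equation and its gradient stays away from zero. An example shows that necessity fails for general Lipschitz functions.

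**Mathematics Subject Classification.** 49J53, 49J52, 14P10, 35J15.

**Keywords.** Metric regularity, rate of surjection, generalized Jacobian, limiting subdifferential, divergence-free field, semialgebraic mapping, Whitney stratification.

## 1. Introduction

Cibulka, Fabian and Ioffe [7] estimate the rate of surjection of a single-valued mapping by means of three approximations: tangential, homogeneous, and by convex sets of linear operators. Their comparison of the results leaves a dilemma already for Lipschitz mappings in finite dimensions. The tangential estimate is exact, but it has to be checked at every point near the reference point $\bar x$, including all singular points. The other two need only the derivative on a set of full measure. They go back to Clarke [8], Pourciau [15] and Ioffe [11], and reduce to the following test: the rate is at least $\sigma$ if for every unit functional $y^*$ there is a unit vector $h$ with
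$$\langle y^*,F'(x)h\rangle\ge\sigma\quad\text{for almost all }x\text{ near }\bar x. \tag{1.1}$$
This test fails to detect the regularity of $|x_1|-|x_2|$; see [7, Example 4.1].

We show that both advantages can be had at once. Replace $h$ by a bounded measurable field $b$ and require
$$\operatorname{div}b=0,\qquad \langle y^*,F'(x)b(x)\rangle\ge\sigma\|b(x)\|+1\quad\text{for almost all }x\text{ near }\bar x. \tag{1.2}$$
For a class of mappings containing the semialgebraic Lipschitz and the piecewise $C^1$ ones, (1.2) is solvable for every unit $y^*$ *if and only if* the rate of surjection exceeds $\sigma$. Like (1.1), this is a convex feasibility problem whose only data are ordinary derivatives.

For functions of the same class, the method describes the nonconvex limiting subdifferential by separation. A functional lies outside Clarke's subdifferential exactly when a constant field separates it from the nearby gradients. We prove that it lies outside the limiting subdifferential exactly when a bounded field of nonnegative divergence does so, in the direction of descent.

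Sufficiency of (1.2) is an instance of the weak maximum principle. The substance of the paper is necessity. Regularity supplies curves of ascent, but these may merge or pass through singular points, whereas a bounded field cannot carry positive flux through a set of codimension two. We have to show that there are no such bottlenecks, uniformly over all scales.

Section 2 collects the tools. The main results, their proofs and their consequences are in Section 3, which ends with bibliographic comments. Section 4 compares the criterion with those of [7] and shows that some structural assumption is needed.

### Notation and terminology

Throughout, $X=\mathbb R^n$ and $Y=\mathbb R^m$ carry arbitrary norms. The closed unit ball and the unit sphere are $B_X$ and $S_X$. The closed and open balls about $x$ are $B(x,r)$ and $\mathring B(x,r)$. The derivative $u'(x)$ of a function is an element of $X^*$. We write $\partial_C$ for Clarke's subdifferential and $\partial$ for the limiting one. The letter $C$ denotes constants which may change from line to line.

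A *test function* on an open set $U$ is a Lipschitz function with compact support in $U$. A *field* on $U$ is a bounded measurable mapping $b:U\to X$. It is *expanding* if $\operatorname{div}b\ge0$, that is,
$$\int\langle\phi',b\rangle\,dx\le0\quad\text{for all test functions }\phi\ge0,$$
and *solenoidal* if both $b$ and $-b$ are expanding.

A Lipschitz function $u$ *rises at rate $\tau$ along $h$ on $U$* if $\langle u',h\rangle\ge\tau$ almost everywhere in $U$. By Fubini's theorem and continuity, $u(z+th)\ge u(z)+\tau t$ then holds for every segment $[z,z+th]\subset U$ with $t>0$. Hence $\langle u',h\rangle\ge\tau$ at every point of differentiability in $U$.

## 2. Regularity and semialgebraic sets

Let $\Omega\subset X$ be closed and $\bar x\in\Omega$. The *rate of surjection* $\operatorname{sur}(F|_\Omega)(\bar x)$ is the supremum of those $c\ge0$ for which
$$B(F(x),ct)\subset F(B(x,t)\cap\Omega)$$
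for all $x\in\Omega$ near $\bar x$ and all $t$ in some interval $(0,\varepsilon)$ independent of $x$. The mapping is *regular* near $\bar x$ if the rate is positive.

For a function $u$ and $x\in\Omega$ we use the ascending slope and its lower limit:
$$|\nabla^+u|_\Omega(x)=\limsup_{\Omega\setminus\{x\}\ni x'\to x}\frac{(u(x')-u(x))^+}{\|x'-x\|},\qquad
\operatorname{asc}_\Omega u(\bar x)=\sup_{\varepsilon>0}\ \inf_{\Omega\cap B(\bar x,\varepsilon)}|\nabla^+u|_\Omega .$$
The slope is zero at isolated points. We omit $\Omega$ when it equals $X$. The following scalarization formula is known; see [12] for results of this kind.

**Proposition 2.1.** *If $F:X\to Y$ is Lipschitz near $\bar x$, then*
$$\operatorname{sur}(F|_\Omega)(\bar x)=\min_{y^*\in S_{Y^*}}\operatorname{asc}_\Omega(y^*\circ F)(\bar x).$$

*Proof.* The slope of $y^*\circ F$ is Lipschitz in $y^*$, uniformly in $x$. So the minimum is attained, and if it exceeds $c$, then all the slopes exceed $c$ on a common neighborhood of $\bar x$.

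The inequality $\le$ follows by solving $F(x')=F(x)+cty$, where $y\in S_Y$ and $\langle y^*,y\rangle=1$. For the converse we may assume, by approximation, that the norm of $Y$ is smooth. Let $y\ne F(x)$ and let $y^*$ be the derivative of the norm at $y-F(x)$. Then
$$\|y-F(x')\|=\|y-F(x)\|-\langle y^*,F(x')-F(x)\rangle+o(\|x'-x\|).$$
Thus for every $x\in\Omega$ near $\bar x$ and every $y\neq F(x)$ there is $x'\in\Omega$ with $\|y-F(x')\|<\|y-F(x)\|-c\|x'-x\|$. By the general criterion [7, Theorem 2.3], this implies that the rate is at least $c$. □

**Lemma 2.2.** *Let $u$ be continuous, $x\in\Omega$, and $|\nabla^+u|_\Omega\ge\rho>0$ on $\Omega\cap\mathring B(x,t)$. Then there is $x'\in\Omega$ with $\|x'-x\|=t$ and $u(x')\ge u(x)+\rho t$.*

*Proof.* For $0<\tau<\rho$, the maximum of $u-\tau\|\cdot-x\|$ over $\Omega\cap B(x,t)$ cannot be attained in the open ball. Let $\tau\uparrow\rho$. □

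**Definition 2.3.** A mapping $F$ is *piecewise composite* near $\bar x$ if it is Lipschitz near $\bar x$ and
$$F(x)\in\{G_1(\Psi_1(x)),\dots,G_k(\Psi_k(x))\}\quad\text{for all }x\text{ near }\bar x,$$
where each $\Psi_i$ is a $C^1$ mapping into a finite-dimensional space and $G_i$ is semialgebraic and Lipschitz near $\Psi_i(\bar x)$.

Semialgebraic Lipschitz mappings and piecewise $C^1$ mappings are of this form. So is the residual $x-P(x-f(x))$ of a variational inequality, where $f$ is $C^1$ and $P$ is the Euclidean projection onto a closed convex semialgebraic set. After composing with the projection onto a Euclidean ball, we may take each $G_i$ to be globally defined and Lipschitz.

We need the following facts about semialgebraic sets. For the first three see [2, 19], and for the fourth [5, 13].

- *Choice.* A semialgebraic set-valued mapping has a semialgebraic selection on its domain.
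- *Monotonicity.* For a semialgebraic family of functions of one variable there is $N$ such that, after removal of at most $N$ points, each member is $C^1$ and monotone on every remaining interval.
- *Stratification.* A closed semialgebraic set has a finite partition into semialgebraic $C^1$ manifolds, compatible with any finite collection of semialgebraic subsets, on each of which a given semialgebraic mapping is $C^1$. The frontier of a stratum is a union of strata of smaller dimension. Moreover, Whitney's condition (b) can be arranged: if points $a_j$ of a stratum $S'$ and points $a_j'\neq a_j$ of a stratum $S$ tend to the same point of $S$, then the angle between $a_j-a_j'$ and the tangent space $T_{a_j}S'$ tends to zero.
- *Limits.* A Painlevé–Kuratowski limit of members of one semialgebraic family is semialgebraic. This is usually stated for Hausdorff limits of compact sets. The general case follows by mapping the space semialgebraically onto an open ball and taking closures.

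## 3. Main results

**Theorem 3.1.** *Let $F:X\to Y$ be Lipschitz near $\bar x$ and let $\sigma\ge0$. Consider the statements:*

(a) *$\operatorname{sur}F(\bar x)>\sigma$;*

(b) *for every $y^*\in S_{Y^*}$ there is a solenoidal field $b$ on a neighborhood of $\bar x$ such that $\langle y^*,F'b\rangle\ge\sigma\|b\|+1$ almost everywhere.*

*Then* (b) *implies* (a)*. If $F$ is piecewise composite near $\bar x$, the two statements are equivalent.*

By Proposition 2.1, this follows from the second part of the next theorem.

**Theorem 3.2.** *Let $u:X\to\mathbb R$ be piecewise composite near $\bar x$, let $\sigma\ge0$, and consider the inequality*
$$\langle u'(x),b(x)\rangle\ge\sigma\|b(x)\|+1\quad\text{for almost all }x\text{ near }\bar x. \tag{3.1}$$

(i) *It has an expanding solution if and only if $\operatorname{asc}u(\bar x)>\sigma$.*

(ii) *It has a solenoidal solution if and only if $\operatorname{asc}u(\bar x)>\sigma$ and $\operatorname{asc}(-u)(\bar x)>\sigma$.*

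*The "only if" parts hold for every Lipschitz function $u$.*

*Proof of the "only if" parts.* Let $b$ be expanding and satisfy (3.1) on $U$. Since $b$ is bounded, there is $\sigma'>\sigma$ with $\langle u',b\rangle\ge\sigma'\|b\|+1/2$.

Suppose that $|\nabla^+u|(x_0)<\sigma'$ at some $x_0\in U$. Then $w=u-\sigma'\|\cdot-x_0\|$ has a strict local maximum at $x_0$. For small $\varepsilon>0$, the function $\phi=(w-w(x_0)+\varepsilon)^+$ is a nonzero test function on a small ball about $x_0$. But $\langle\phi',b\rangle\ge1/2$ almost everywhere on $\{\phi>0\}$, which is impossible for an expanding field. Hence $\operatorname{asc}u(\bar x)\ge\sigma'$.

If $b$ is solenoidal, the same argument applies to $-u$ and $-b$. □

We turn to the converse. In Subsections 3.1–3.3 we adopt the following basic hypothesis: *on a neighborhood of $B(\bar x,3R)$ the function $u$ is $L$-Lipschitz, is represented as in Definition 2.3, and satisfies $|\nabla^+u|\ge\rho>0$.* Put $Q=B(\bar x,2R)$.

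### 3.1. Blow-up limits

Given $x_j\in Q$ and positive $r_j\to0$, set
$$u_j(z)=\frac{u(x_j+r_jz)-u(x_j)}{r_j}.$$
After passing to a subsequence, $u_j$ converges locally uniformly to an $L$-Lipschitz function $v$ on $X$. Derivatives carried by thin layers may disappear in this limit, so we record them separately. Let $D(x)$ be the set of all limits of sequences $u_{j_k}'(z_k)$ with $j_k\to\infty$ and $z_k\to x$.

The mapping $D$ has closed graph and nonempty values, and $\rho\le\|p\|\le L$ for $p\in D(x)$. It has the following further properties.

**(D1)** If $K$ is compact and an open set $O$ contains $D(K)$, then for some $\varepsilon>0$ and all large $j$ the derivatives of $u_j$ in the $\varepsilon$-neighborhood of $K$ lie in $O$.

**(D2)** The difference $v(x')-v(x)$ lies between the minimum and the maximum of $\langle p,x'-x\rangle$ over $p\in D([x,x'])$. In particular, the derivative of $t\mapsto v(x+te)$, where it exists, equals $\langle p,e\rangle$ for some $p\in\operatorname{conv}D(x+te)$.

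**(D3)** $\max_{B(x,t)}v\ge v(x)+\rho t$ for all $x$ and all $t>0$.

Indeed, (D1) follows by compactness, (D2) follows from (D1), and (D3) follows from Lemma 2.2 applied to $u_j$.

**Lemma 3.3.** *The subsequence can be chosen so that $X$ has a finite partition into semialgebraic $C^1$ manifolds, called strata, with the following properties.*

**(S1)** *The function $v$ is $C^1$ on each stratum, and the frontier of a stratum is a union of strata of smaller dimension.*

**(S2)** *If $x_0$ lies in the stratum $S$, then*
$$\langle p,s-x\rangle=v(s)-v(x)+o(\|s-x\|)\quad\text{as }x\to x_0,\ S\ni s\to x_0,$$
*uniformly in $p\in\operatorname{conv}D(x)$.*

**(S3)** *$\langle p,x\rangle=v(x)+o(\|x\|)$ as $\|x\|\to\infty$, uniformly in $p\in\operatorname{conv}D(x)$.*

*Proof. Step 1.* We show that, along a subsequence, $v$ is semialgebraic and there is a bounded semialgebraic mapping $E:X\rightrightarrows X^*$ such that $D(x)\subset\operatorname{conv}E(x)$ and
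$$\frac{d}{dt}v(x(t))=\langle p(t),\dot x(t)\rangle\quad\text{for all but finitely many }t \tag{3.2}$$
along every semialgebraic curve $(x(t),p(t))$ in the graph of $E$.

Suppose first that $u=g\circ\Psi$. Then $u_j=g_j\circ\Psi_j$, where $g_j$ and $\Psi_j$ are the rescalings of $g$ at $\Psi(x_j)$ and of $\Psi$ at $x_j$. Let $\Gamma_j$ be the graph of $g_j'$ over the largest open set on which $g_j$ is $C^1$. That set has full measure. Along a subsequence, $\Psi_j$ tends to a linear operator $J$ locally in $C^1$, $g_j\to g_\infty$, and $\Gamma_j\to\Gamma$. Both $g_\infty$ and $\Gamma$ are semialgebraic, and $v=g_\infty\circ J$. Put
$$E(x)=\{J^*p:(Jx,p)\in\Gamma\}.$$
We have $\partial_Cg_j(y)=\operatorname{conv}\{p:(y,p)\in\operatorname{cl}\Gamma_j\}$. Clarke's chain rule [8] and Carathéodory's theorem therefore show that every cluster point of elements of $\partial_Cu_j(z_j)$, with $z_j\to x$, lies in $\operatorname{conv}E(x)$.

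By choice and monotonicity, (3.2) will follow once we prove
$$g_\infty(y(1))-g_\infty(y(0))=\int_0^1\langle p,\dot y\rangle\,dt$$
for every semialgebraic $C^1$ curve $(y,p):[0,1]\to\Gamma$. Choice with parameters gives curves $(y_j,p_j):[0,1]\to\Gamma_j$, possibly discontinuous, which belong to one semialgebraic family and are uniformly $\varepsilon_j$-close to $(y,p)$, with $\varepsilon_j\to0$. Off a bounded number of points, the coordinates of $y_j$ are $C^1$ and monotone on each interval. Hence $\int\|\dot y_j\|\,dt$ is bounded, and
$$g_j(y(1))-g_j(y(0))=\int\langle p_j,\dot y_j\rangle+O(\varepsilon_j)=\int\langle p,\dot y_j\rangle+O(\varepsilon_j)=\int\langle p,\dot y\rangle+O(\varepsilon_j).$$
The last equality is integration by parts on each interval. Let $j\to\infty$.

Now let $u$ be a selection of composite functions $u^1,\dots,u^k$. We may assume that each sequence $(u^i(x_j)-u(x_j))/r_j$ either converges or tends to $\pm\infty$. Indices of the second kind are eventually inactive on bounded sets, and we discard them. For the others, $(u^i(x_j+r_j\,\cdot)-u(x_j))/r_j$ tends to a semialgebraic function $v^i$, with an associated mapping $E^i$ as above.

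The function $v$ is a continuous selection of the $v^i$. It coincides with one of them on each connected set on which the pattern of equalities among the $v^i$ is constant, so it is semialgebraic. Let $E(x)$ be the union of those $E^i(x)$ for which $v^i(x)=v(x)$. Then (3.2) is inherited. Derivatives of Lipschitz functions agree almost everywhere on their coincidence set, so $\partial_Cu(z)$ lies in the convex hull of the sets $\partial_Cu^i(z)$ with $u^i(z)=u(z)$. Thus $D\subset\operatorname{conv}E$.

*Step 2.* Let $M$ be a semialgebraic $C^1$ manifold on which $v$ is $C^1$. We claim that, off a subset of $M$ of smaller dimension,
$$p|_{T_xM}=(v|_M)'(x)\quad\text{for all }p\in E(x). \tag{3.3}$$
Otherwise a continuous semialgebraic selection of $E$ violates (3.3) on a relatively open subset of $M$, and a short curve with a suitable tangent violates (3.2). By induction on dimension, $X$ is partitioned into finitely many manifolds on which (3.3) holds everywhere.

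Take a Whitney stratification of the graph of $v$ compatible with this partition, and project it to $X$. We obtain (S1), and (3.3) holds on each stratum. So the bounded functionals $(p,-1)$, $p\in E(x)$, annihilate the tangent space at $(x,v(x))$ to the stratum of the graph. Condition (b) now gives (S2).

*Step 3.* If (S3) fails, there is a semialgebraic curve $(x(t),p(t))$ in the graph of $E$, defined for large $t$, such that $x(t)$ has Euclidean norm $t$ and $|\langle p(t),x(t)\rangle-v(x(t))|\ge\varepsilon t$. By monotonicity and l'Hôpital's rule, $p(t)$ has a limit $p_\infty$, while $x(t)/t$ and $\dot x(t)$ have a common limit $h$. By (3.2), $v(x(t))/t\to\langle p_\infty,h\rangle$, a contradiction. □

From now on, a *blow-up* means a subsequence as in Lemma 3.3. Taking $x=x_0$ in (S2), we see that all elements of $\operatorname{conv}D(x_0)$ agree on $T_{x_0}S$ with the derivative of $v|_S$. In particular, $D$ is single valued on the open strata, whose union is dense.

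The next lemma shows that two constant directions suffice away from codimension two.

**Lemma 3.4.** *Suppose that either $\operatorname{conv}D(x_0)$ does not meet $\mathring B(0,\rho)$, or $x_0$ lies in a stratum of dimension at least $n-1$. Let $0<\tau<\rho$. Then there are $t_0>0$ and unit vectors $h^+,h^-$ such that:*

(a) *for all large $j$, the ball $W=\mathring B(x_0,3t_0)$ carries an expanding field $b$ with $\|b\|\le1$ and $\langle u_j',b\rangle\ge\tau$ almost everywhere;*

(b) *if $x\in B(x_0,t_0)$ and $D(x)$ is a singleton, then for one of the vectors $h=h^\pm$ we have $\langle p,h\rangle\ge\tau$ for all $p\in D([x,x+t_0h])$.*

*Proof.* If $\operatorname{conv}D(x_0)$ misses $\mathring B(0,\rho)$, separation gives a unit vector $h$ with $\langle p,h\rangle\ge\rho$ on $D(x_0)$. By (D1) we may take $b=h^\pm=h$.

Otherwise there is $q\in\operatorname{conv}D(x_0)$ with $\|q\|<\rho$. Then $D(x_0)$ is not a singleton, so the tangent space $T$ of the stratum is a hyperplane, say the kernel of $\nu$. The set $D(x_0)$ lies in the union of the two rays
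$$\Lambda^+=\{q+s\nu:s\ge s_+\},\qquad\Lambda^-=\{q+s\nu:s\le s_-\},$$
where $s_-<0<s_+$ and $\|q+s_\pm\nu\|=\rho$. Choose unit vectors $h^\pm$ with $\langle q+s_\pm\nu,h^\pm\rangle=\rho$. Then $\langle\nu,h^+\rangle>0>\langle\nu,h^-\rangle$, and $\langle p,h^\pm\rangle\ge\rho$ on $\Lambda^\pm$.

Fix a small $\varepsilon>0$. By (D1), for small $t_0$ and large $j$ the ball $W$ splits, up to a null set, into two sets $P_j^\pm$ on which $u_j'$ is within $\varepsilon$ of $\Lambda^\pm$. On these sets $\langle u_j',h^\pm\rangle\ge\rho-\varepsilon\geq\tau$.

Let $e$ be $h^+$ or $-h^-$, and let $w=u_j-q$. Since $\varepsilon$ is small, $\langle w',e\rangle$ is positive on $P_j^+$ and negative on $P_j^-$. Also, $w$ is $\varepsilon$-Lipschitz on each section of $W$ parallel to $T$. Suppose that the restriction of $w$ to a line parallel to $e$ has a local maximum at $z\in W$. For small $t\in\mathbb R$ and $\xi\in T$ we then have $w(z+te+\xi)\le w(z)+\varepsilon\|\xi\|$. Hence
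$$|\nabla^+u_j|(z)\le\|q\|+C\varepsilon,$$
with $C$ depending only on $e$ and $T$. For small $\varepsilon$ this contradicts the basic hypothesis.

Consequently, along such a line a positive derivative of $w$ is never followed by a negative one. Thus the indicator $\chi_j$ of $P_j^+$ is nondecreasing on almost every line in each of the directions $h^+$ and $-h^-$. The field $b=h^-+\chi_j(h^+-h^-)$ therefore has nonnegative divergence, which proves (a).

If $D(x)$ is a singleton, then by (D1) a fixed ball about $x$ lies, up to a null set, in $P_j^+$ for all large $j$, or in $P_j^-$ for all large $j$. By the monotonicity of $\chi_j$, so do its translates by $th^+$, respectively $th^-$, for $0\le t\le t_0$. This proves (b). □

### 3.2. Twisted cones of ascent

Fix $\alpha\in(0,\rho)$. Given a blow-up, call an oriented segment $[x,x']$ *admissible* if
$$\langle p,x'-x\rangle>\alpha\|x'-x\|\quad\text{for all }p\in D([x,x']).$$
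Admissibility survives small changes of the endpoints. The following proposition is the central step. It says that motion along admissible segments cannot be trapped by the singular strata.

**Proposition 3.5.** *Let $A$ be an open set containing the end of every admissible segment that starts in $A$, and let $\bar A$ be its closure. Then $|\nabla^+v|_{\bar A}\ge\rho$ everywhere on $\bar A$.*

*Proof.* Note that $\bar A$ has the same invariance property as $A$. Let $x_0\in\bar A$ lie in a stratum $S$. We argue by descending induction on $\dim S$.

Suppose first that Lemma 3.4 applies at $x_0$, and take $\tau\in(\alpha,\rho)$. Approximate $x_0$ by points of $A$ in the open strata. By part (b) of that lemma and (D2), for one of the vectors $h=h^\pm$ we obtain
$$x_0+th\in\bar A,\qquad v(x_0+th)\ge v(x_0)+\tau t\qquad(0\le t\le t_0).$$
As $\tau$ is arbitrary, the slope at $x_0$ is at least $\rho$.

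In the remaining case, $\dim S\le n-2$ and there is $q\in\operatorname{conv}D(x_0)$ with $\|q\|<\rho$. Since $v|_S$ is $C^1$,
$$v(s)-v(s')=\langle q,s-s'\rangle+o(\|s-s'\|)\quad\text{as }s,s'\to x_0\text{ in }S. \tag{3.4}$$
Assume that $|\nabla^+v|_{\bar A}(x_0)<\rho$. Choose $\tau_0<\tau<\rho$ with $\tau_0$ greater than this slope, than $\|q\|$, and than $\alpha$. Choose $r>0$ so small that:

- $S_0=S\cap B(x_0,r)$ is compact and $v$ is $\tau_0$-Lipschitz on it;
- all other strata meeting $B(x_0,r)$ have greater dimension than $S$;
- $v(x)\le v(x_0)+\tau_0\|x-x_0\|$ on $\bar A\cap B(x_0,r)$.

*Step 1: from each nearby point of $\bar A$, a steep chord leads to $S$.* Consider the $\tau$-Lipschitz functions
$$w(x)=\max_{s\in S_0}\big(v(s)-\tau\|x-s\|\big),$$
$$\psi(x)=\max\big\{w(x),\ v(x_0)+\tau\|x-x_0\|-(\tau-\tau_0)r\big\}.$$
We have $v\le\psi$ on $S_0$ and at the points of $\bar A$ with $\|x-x_0\|=r$. At all other points of $\bar A\cap B(x_0,r)$ the slope is at least $\rho$ by induction, so $v-\psi$ cannot attain its maximum over this set there. Hence $v\le\psi$ on $\bar A\cap B(x_0,r)$.

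Near $x_0$ we have $\psi=w$. So for every $x\in\bar A$ near $x_0$ there is $s\in S_0$ with
$$v(s)-v(x)\ge\tau\|s-x\|. \tag{3.5}$$
Comparing with a point of $S_0$ nearest to $x$, we get
$$(\tau-\tau_0)\|s-x\|\le(\tau_0+L)\operatorname{dist}(x,S_0). \tag{3.6}$$

*Step 2: steep chords permit sideways motion.* Fix $\lambda\in(0,1)$ with $\tau-(5L+1)\lambda>\alpha(1+\lambda)$. Let $x\in\bar A\setminus S$ be close to $x_0$, let $s$ satisfy (3.5), and put $l=\|s-x\|$. Let $e=s-x+\zeta$ with $\|\zeta\|\le\lambda l$.

For $y\in[x,x+\lambda e]$ we have $\|y-x\|\le2\lambda l$ and $\|e-(s-y)\|\le3\lambda l$. By (S2), every $p\in D(y)$ satisfies
$$\langle p,e\rangle\ge v(s)-v(y)-\lambda l-3L\lambda l\ge\big(\tau-(5L+1)\lambda\big)l>\alpha\|e\|.$$
So $[x,x+\lambda e]$ is admissible, and
$$B\big(x+\lambda(s-x),\ \lambda^2\|s-x\|\big)\subset\bar A. \tag{3.7}$$

*Step 3: turning around the stratum.* Take $y_k\in A\setminus S$ tending to $x_0$. Let $s_k$ be a point of $S_0$ nearest to $y_k$, and put $d_k=\|y_k-s_k\|$. The sets $(S_0-s_k)/d_k$ converge to $T=T_{x_0}S$. Along a subsequence, $(\bar A-s_k)/d_k$ converges to a closed set $A_\infty$ containing a point at distance $1$ from $T$, and
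$$\frac{v(s_k+d_kz)-v(s_k)}{d_k}-\langle q,z\rangle\longrightarrow\omega(z)$$
locally uniformly. By (3.4), $\omega=0$ on $T$. By (D3), $\max_{B_X}\omega\ge\rho-\|q\|>0$.

For $s\in S$ and $x\in X$, both tending to $x_0$, put $f(t)=v(s+t(x-s))-v(s)$. By (D2) and (S2), $tf'(t)-f(t)=o(t\|x-s\|)$, uniformly for almost all $t\in(0,1)$. Integrating $(f(t)/t)'$ gives $f(t)-tf(1)=o(\|x-s\|)$ for each fixed $t$. In the limit,
$$\omega((1-t)s+tz)=t\,\omega(z)\qquad(s\in T,\ z\in X,\ 0<t<1).$$
Hence $\omega$ is positively homogeneous and invariant under translations by $T$.

Let $z\in A_\infty\setminus T$. By (3.6) we can pass to the limit in (3.5) and (3.7). This gives $s\in T$ with
$$\omega(z)\le\langle q,s-z\rangle-\tau\|s-z\|\le0,\qquad B\big(z+\lambda(s-z),\lambda^2\|s-z\|\big)\subset A_\infty .$$
Let $\pi:X\to X/T$ be the quotient mapping, and let $\Theta$ be the set of vectors $\pi z/\|\pi z\|$ with $z\in A_\infty\setminus T$. Since $\|s-z\|\ge\|\pi z\|$, the last inclusion shows that $\Theta$ contains every unit vector within $\lambda^2$ of any of its elements.

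The unit sphere of $X/T$ is connected because $\dim X/T\ge2$. So the nonempty set $\Theta$ is the whole sphere. It follows that $\omega\le0$ everywhere, a contradiction. □

We now return from the limits to the function $u$ itself.

**Theorem 3.6.** *Under the basic hypothesis, for every $\alpha\in(0,\rho)$ there are $c\in(0,1)$ and $t_*\in(0,R]$ with the following property. From every $x\in\mathring B(\bar x,R)$ there issues a $1$-Lipschitz curve $\gamma:[0,t_*]\to X$ such that, for almost all $t$,*
$$u\text{ rises at rate }\alpha\text{ along }\dot\gamma(t)\text{ on }\mathring B(\gamma(t),ct). \tag{3.8}$$

*Proof.* Fix $\tau\in(\alpha,\rho)$. Call $(x,r)$ *good* if $u$ rises at rate $\tau$ along some unit vector on $\mathring B(x,r)$. We claim that there is $N\ge1$ with the following property. If $(x,r)$ is good, $x\in Q$ and $r\le1/N$, then some polygonal path leads from $x$ to a point $x'$ such that:

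- $(x',2r)$ is good;
- the length of the path lies between $r$ and $Nr$;
- on the $r/N$-neighborhood of each edge, $u$ rises at rate $\alpha$ along the unit direction of that edge.

Otherwise, take counterexamples $(x_j,r_j)$ for $N=j$ and form a blow-up. We may assume that the corresponding unit vectors converge to $h$. Then $[0,th]$ is admissible for $0<t<1$. Let $A$ be the set of ends of nontrivial polygonal paths from $0$ with admissible edges. It satisfies the assumption of Proposition 3.5, and $0\in\bar A$.

By Lemma 2.2 there are points $z\in\bar A$ of arbitrarily large norm with $v(z)\ge\rho\|z\|$. By (S3), we can choose one with $\|z\|>2$ and
$$\langle p,z\rangle>\tau\|z\|\quad\text{for all }p\in D(B(z,3)).$$
Pick $z'\in A$ with $\|z'-z\|<1$ and an admissible path from $0$ to $z'$. By (D1), its image under $y\mapsto x_j+r_jy$ has all three properties for large $j$. This contradiction proves the claim.

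Put $t_*=\min\{R,1/(2N)\}$ and $c=1/(2N^2)$. Suppose first that $(x,r)$ is good for some $r$, which we may take at most $t_*$. Concatenate the paths given by the claim for the radii $2^kr$, $k=0,1,\dots$, and parametrize by length.

The $k$th path starts no earlier than at time $(2^k-1)r$. If it starts before $t_*$, then $2^kr\le1/N$ and its initial point lies in $Q$, so the construction continues up to time $t_*$. The $k$th path ends no later than at time $2N\cdot2^kr$. Along it we therefore have $ct\le2^kr/N$, which gives (3.8).

Centers of good pairs are dense. Indeed, form a blow-up at a fixed $x$ and take $z$ in an open stratum. By (D1), $(x+r_jz,\varepsilon r_j)$ is good for some $\varepsilon>0$ and all large $j$.

For an arbitrary $x$, let $\gamma$ be a uniform limit of curves $\gamma_k$ issuing from such centers tending to $x$. Suppose that $u'(z)$ exists and $\|z-\gamma(t)\|<ct$. Then $\langle u'(z),\dot\gamma_k\rangle\ge\alpha$ almost everywhere on a fixed neighborhood of $t$, for all large $k$. Integrating and passing to the limit gives (3.8) wherever $\dot\gamma(t)$ exists. □

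Note that (3.8) implies $u(\gamma(t))\ge u(x)+\alpha t$. Hence
$$\|\gamma(t)-x\|\ge\alpha t/L. \tag{3.9}$$

### 3.3. An integral inequality

Fix $0\le\sigma<\alpha<\rho$, and take $c$ and $t_*$ from Theorem 3.6. Where $u'(z)$ exists, put
$$K(z)=\{h\in B_X:\langle u'(z),h\rangle\ge\sigma\|h\|\},\qquad \ell(z,p)=\max_{h\in K(z)}\langle-p,h\rangle\ge0.$$
We abbreviate $\ell(z,\phi'(z))$ to $\ell[\phi](z)$. This quantity measures how fast $\phi$ can decrease in directions in which $u$ rises at rate $\sigma$.

Choose $0<\kappa<\min\{c,1/3\}$ with $\alpha-3L\kappa\ge\sigma(1+3\kappa)$. If $\|h\|\le1$, $\langle u'(z),h\rangle\ge\alpha$ and $\|\zeta\|\le3\kappa$, then $(h+\zeta)/2\in K(z)$, so
$$-\langle p,h+\zeta\rangle\le2\ell(z,p)\quad\text{for all }p\in X^*. \tag{3.10}$$
Let $U=\mathring B(\bar x,\kappa t_*)$.

**Lemma 3.7.** *Let $\mu$ be a Borel measure with $\mu(B(x,r))\le r^{n-1}$ for all $x$ and $r>0$. Then*
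$$\int\phi\,d\mu\le C\int\ell[\phi]\,dz$$
*for all test functions $\phi\ge0$ on $U$, with $C$ independent of $\phi$ and $\mu$.*

*Proof.* Let $x\in U$, let $\gamma$ be the curve of Theorem 3.6, and let $0<t\le t_*/2$. Take independent random vectors $\xi,\xi'$, uniformly distributed in $B_X$, and put
$$\tilde\gamma(s)=\gamma(s)+\kappa(2t-s)\xi+2\kappa(s-t)\xi',\qquad t\le s\le2t.$$
The endpoints are independent and uniformly distributed in $B(\gamma(t),\kappa t)$ and $B(\gamma(2t),2\kappa t)$. We have $\|\tilde\gamma(s)-\gamma(s)\|\le\kappa s$, and the two velocities differ by at most $3\kappa$. One of the coefficients of $\xi,\xi'$ is at least $\kappa t/2$. So $\tilde\gamma(s)$ has a density bounded by $Ct^{-n}$ and supported in $B(x,3t)$. In particular, almost every curve spends zero time in any given null set.

By (3.8) and (3.10), every test function $\psi$ on $U$ therefore satisfies
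$$\mathbb E\big(\psi(\tilde\gamma(t))-\psi(\tilde\gamma(2t))\big)^+\le Ct^{1-n}\int_{B(x,3t)}\ell[\psi]\,dz. \tag{3.11}$$

The function $M(a)=\int_{\{\phi\le a\}}\ell[\phi]\,dz$ is nondecreasing. Fix $a>0$ at which it is differentiable. Put $O=\{\phi>a\}$ and $\psi_\varepsilon=\min\{1,(\phi-a)^+/\varepsilon\}$. As $\varepsilon\downarrow0$, the functions $\psi_\varepsilon$ tend to the indicator of $O$, and the masses of the measures $\ell[\psi_\varepsilon]\,dz$ tend to $M'(a)$. Along a subsequence these measures converge weakly to a measure $\lambda$ of mass $M'(a)$.

For $x\in O$, let $\theta(t)$ be the proportion of $B(\gamma(t),\kappa t)$ occupied by $O$. Then $\theta(t)=1$ for small $t$. Since $\alpha/L\ge3\kappa$, (3.9) gives $\theta(t_*)=0$. Hence some $t=2^{-k}t_*$ with $k\ge1$ satisfies $\theta(t)\ge1/2>\theta(2t)$. Apply (3.11) to $\psi_\varepsilon$ and pass to the limit. As the ball is closed, we obtain
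$$\tfrac14\le\theta(t)\big(1-\theta(2t)\big)\le Ct^{1-n}\lambda(B(x,3t)).$$
From these balls select a disjoint family whose fivefold enlargements cover $O$. Then
$$\mu(O)\le\sum_i(15t_i)^{n-1}\le CM'(a).$$
Integration over $a>0$ completes the proof. □

For $x\in Q$, let $\delta(x)$ be the supremum of those $r\in[0,R]$ for which $\mathring B(x,r)$ carries an expanding field $b$ with $\|b\|\le1$ and $\langle u',b\rangle\ge\alpha$ almost everywhere. Fields can be restricted to smaller balls, so $\delta$ is $1$-Lipschitz on $Q$.

**Lemma 3.8.** *There is $C$ such that*
$$\int_{Q\cap B(x,r)}\frac{dz}{\delta(z)}\le Cr^{n-1}\quad\text{for all }x\text{ and }r>0 .$$
*In particular, $\delta>0$ almost everywhere in $Q$.*

*Proof.* We claim that there is $N$ such that, for $x\in Q$ and $r\le1/N$, the set
$$\{z\in Q\cap B(x,r):\delta(z)<r/N\}$$
is covered by finitely many balls with centers in $Q$ and radii $a_i\le r$ satisfying $\sum a_i^{n-1}\le r^{n-1}/2$.

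Otherwise, take counterexamples $(x_j,r_j)$ for $N=j$ and form a blow-up. The union of the strata of dimension at most $n-2$ is closed and has zero $(n-1)$-dimensional Hausdorff measure. Cover its intersection with $B_X$ by finitely many open balls with radii $\beta_i\le1/2$ and $\sum(2\beta_i)^{n-1}\le1/2$.

The rest of $B_X$ is compact and is covered by finitely many balls $W$ from Lemma 3.4(a), applied with $\tau=\alpha$. So there is $\varepsilon>0$ such that, for large $j$, we have $\delta\ge\varepsilon r_j$ at the corresponding points of $Q$. Rescale the exceptional balls. Discard those which miss $Q$, and move the centers of the others into $Q$ while doubling their radii. For large $j$ this gives the required cover, a contradiction.

For $\eta>0$, let $\Phi_\eta$ be the supremum of $r^{1-n}\int_{Q\cap B(x,r)}(\delta+\eta)^{-1}dz$ over $x\in Q$ and $r\le1/N$. It is finite, and the claim gives
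$$\Phi_\eta\le N\operatorname{vol}B_X+\Phi_\eta/2.$$
Letting $\eta\downarrow0$ proves the estimate for these balls. The general case follows by recentering and by covering $Q$ with finitely many small balls. □

**Proposition 3.9.** *There is $C_0$ such that all test functions $\phi\ge0$ on $U$ satisfy*
$$\int\|\phi'\|\,dz\le C_0\int\ell[\phi]\,dz. \tag{3.12}$$

*Proof.* Let $x\in Q$ with $\delta(x)>0$, and let $b$ be a field on $\mathring B(x,3\delta(x)/4)$ as in the definition of $\delta$. By (3.10),
$$\kappa\|\phi'\|\le\langle\phi',b\rangle+2\ell[\phi]$$
almost everywhere in that ball. Multiply by $\eta(z)=(1-2\|z-x\|/\delta(x))^+$, integrate, and use $\int\langle(\eta\phi)',b\rangle\,dz\le0$. On $Q\cap B(x,\delta(x)/2)$ the values of $\delta$ lie between $\delta(x)/2$ and $3\delta(x)/2$. We obtain
$$\int_{B(x,\delta(x)/4)}\|\phi'\|\,dz\le C\int_{U\cap B(x,\delta(x)/2)}\Big(\ell[\phi]+\frac{\phi}{\delta}\Big)dz .$$

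Multiply by $\delta(x)^{-n}$ and integrate over $\{x\in Q:\delta(x)>0\}$. A point $z\in U$ belongs to the ball on the left whenever $\|x-z\|\le\delta(z)/5$. It belongs to the ball on the right only if $\|x-z\|\le\delta(z)$. In both cases $\delta(x)$ and $\delta(z)$ are comparable. Since $\delta>0$ almost everywhere, Fubini's theorem gives
$$\int\|\phi'\|\,dz\le C\int\ell[\phi]\,dz+C\int_U\frac{\phi}{\delta}\,dz .$$
By Lemmas 3.7 and 3.8, the last integral is at most $C\int\ell[\phi]\,dz$. □

### 3.4. Existence of the fields and some consequences

*Proof of the "if" parts of Theorem 3.2.* (i) Choose $\rho$ with $\sigma<\rho<\operatorname{asc}u(\bar x)$. The basic hypothesis holds for small $R$, so (3.12) holds on the convex cone $\mathcal C$ of nonnegative test functions on some ball $U$ about $\bar x$.

Since $\|u'\|\ge\rho>\sigma$, there is a measurable $b_0$ on $U$ which satisfies (3.1) and is bounded by some constant $M$. It remains to correct its divergence. Let $\mathcal K$ be the set of measurable selections of $K(\cdot)$ on $U$. It is convex and weakly compact in $L^2(U;X)$. For every $\phi\in\mathcal C$,
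$$\min_{k\in\mathcal K}\int\langle\phi',b_0+MC_0k\rangle\,dz\le M\int\|\phi'\|\,dz-MC_0\int\ell[\phi]\,dz\le0 .$$
By the minimax theorem, a single $k\in\mathcal K$ makes the integral nonpositive for all $\phi\in\mathcal C$. Thus $b=b_0+MC_0k$ is expanding, and
$$\langle u',b\rangle\ge\sigma\|b_0\|+1+\sigma MC_0\|k\|\ge\sigma\|b\|+1 .$$

(ii) Now Proposition 3.9 applies to both $u$ and $-u$, with a common $U$ and $C_0$. Replacing $u$ by $-u$ changes $\ell(z,p)$ into $\ell(z,-p)$. Apply the two inequalities to the positive and the negative part of an arbitrary test function, and add them. This gives (3.12) for test functions of any sign. Repeating the argument with $\mathcal C$ equal to the space of all test functions yields a solenoidal $b$. □

This also completes the proof of Theorem 3.1.

**Corollary 3.10.** *Let $f:X\to\mathbb R$ be piecewise composite near $\bar x$ and let $x^*\in X^*$. The inequality*
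$$\langle f'(x)-x^*,b(x)\rangle\le-1\quad\text{for almost all }x\text{ near }\bar x$$
*has*

(a) *a constant solution if and only if $x^*\notin\partial_Cf(\bar x)$;*

(b) *a solenoidal solution if and only if $x^*\notin\partial f(\bar x)\cup\big(-\partial(-f)(\bar x)\big)$;*

(c) *an expanding solution if and only if $x^*\notin\partial f(\bar x)$.*

*Proof.* Part (a) is classical [8] and is included for comparison. For a Lipschitz function $g$, one has $0\notin\partial g(\bar x)$ if and only if its descending slope is bounded away from zero near $\bar x$, that is, $\operatorname{asc}(-g)(\bar x)>0$; see [9]. Apply Theorem 3.2 to $u=x^*-f$ with $\sigma=0$. □

Next we treat mappings restricted to a closed set, as in [7]. The set need not be convex or have interior points.

**Corollary 3.11.** *Let $F:X\to Y$ be piecewise composite and $L$-Lipschitz near $\bar x$, and let $\Omega\ni\bar x$ be closed and semialgebraic. Let $d$ be the distance to $\Omega$ in a Euclidean norm majorizing $\|\cdot\|$, and let $M>2L$ and $\sigma\ge0$. Then $\operatorname{sur}(F|_\Omega)(\bar x)>\sigma$ if and only if, for every $y^*\in S_{Y^*}$, inequality* (3.1) *with $u=y^*\circ F-Md$ has an expanding solution.*

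*Proof.* The function $u$ is piecewise composite. Off $\Omega$, moving toward a nearest point of $\Omega$ shows that $|\nabla^+u|\ge M-L>L$.

Let $x\in\Omega$ and $a=|\nabla^+(y^*\circ F)|_\Omega(x)$, so that $a\le L$. Clearly $|\nabla^+u|(x)\ge a$. Comparing a point $x'$ near $x$ with its nearest point in $\Omega$, we get
$$u(x')-u(x)\le(a+\varepsilon)\|x'-x\|+(a+\varepsilon+L-M)\,d(x').$$
The last term is nonpositive for small $\varepsilon$, so $|\nabla^+u|(x)=a$. Hence $\operatorname{asc}u(\bar x)=\operatorname{asc}_\Omega(y^*\circ F)(\bar x)$. Apply Theorem 3.2(i) and Proposition 2.1. □

**Corollary 3.12.** *A piecewise composite function $u$ is regular near $\bar x$ if and only if, on some neighborhood of $\bar x$, its gradient is essentially bounded away from zero and*
$$\operatorname{div}(\mathcal A\nabla u)=0$$
*in the weak sense, for some bounded, measurable, symmetric and uniformly positive definite matrix function $\mathcal A$.*

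*Proof.* Use the Euclidean norm and Theorem 3.1 with $\sigma=0$. Given $\mathcal A$, a multiple of $\mathcal A\nabla u$ is a solenoidal solution of (3.1). Given a solenoidal solution $b$, put $p=\nabla u$ and
$$\mathcal A=\frac{b\otimes b}{\langle p,b\rangle}+I-\frac{p\otimes p}{\|p\|^2}.$$
Then $\mathcal Ap=b$ and $\mathcal A$ is positive definite. The bounds are uniform because $(p,b)$ ranges over a compact set on which $\langle p,b\rangle\ge1$. □

The closest predecessor of these results known to us is Calabi's theorem [6]. It says that a closed Morse one-form on a closed manifold is harmonic for some Riemannian metric exactly when every nonsingular point lies on a closed curve along which the form is positive. Corollary 3.12 is a local Lipschitz counterpart. In our setting there is no normal form at the singularities, and the difficulty is to obtain uniform bounds there. Producing closed forms positive on a cone field by convex duality is Sullivan's method [18]. The use of divergence-free fields to obtain maximum principles is classical, notably in the theory of mappings of bounded distortion [16].

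Formula (3.3) is the projection formula of Bolte, Daniilidis, Lewis and Shiota [3], and (3.2) is conservativity in the sense of Bolte and Pauwels [4]. Their persistence under limits in definable families was studied by Schechtman [17]. Lemma 3.3 is a version of these results adapted to our purpose.

Curves of near-steepest descent are constructed by Drusvyatskiy, Ioffe and Lewis [9]. The new feature of Theorem 3.6 is control of the derivative throughout a twisted cone of uniform aperture. Such cones are used to solve the divergence equation on John domains in [1]. Lemma 3.7 is a one-sided version of Gustin's boxing inequality [10] and of the trace inequality of Meyers and Ziemer [14], and its proof adapts their covering argument.

## 4. Concluding remarks and comparison of the results

Constant fields are solenoidal, so Theorem 3.1 contains the test (1.1). For piecewise composite mappings it gives the same value as the exact tangential estimate. We illustrate this on the example by which [7] separates the two older approaches.

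**Example 4.1.** Let $X=\mathbb R^2$ with the maximum norm, and let $u(x)=|x_1|-|x_2|$. The rate of surjection at the origin is $1$, while (1.1) yields only $0$. Put
$$b(x)=\begin{cases}(\operatorname{sign}x_1,\,0)&\text{if }|x_1|>|x_2|,\\ (0,\,-\operatorname{sign}x_2)&\text{if }|x_1|<|x_2|.\end{cases}$$
This field is solenoidal, since $b=(\partial_2g,-\partial_1g)$ for the Lipschitz function $g=\operatorname{sign}(x_1x_2)\min\{|x_1|,|x_2|\}$. Moreover, $\langle u',b\rangle=\|b\|=1$ almost everywhere. For each $\sigma\in[0,1)$, the fields $\pm b/(1-\sigma)$ verify condition (b) of Theorem 3.1. We recover the exact rate.

The discontinuity of $b$ at the origin is unavoidable. If a solution of (3.1) is continuous at $\bar x$, then the constant field $2b(\bar x)$ is a solution on a smaller neighborhood.

The next example shows that the necessity statements do not extend to all Lipschitz functions.

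**Example 4.2.** *There is a Lipschitz function $u$ on $\mathbb R^4$, regular near every point, such that no expanding field satisfies $\langle u',b\rangle\ge1$ almost everywhere near the origin.*

We use maximum norms. Let $\Delta\subset[0,1]$ be the symmetric Cantor set with ratio $3/7$, and let $Z=\Delta\times\Delta$. The set $\Delta$ is porous: there is $\kappa>0$ such that every interval $[s-r,s+r]$ contains a point at distance at least $\kappa r$ from $\Delta$.

Given $x\in\mathbb R^2$, choose for each $j\in\mathbb Z$ a number $s_j$ with $\operatorname{dist}(s_j,\Delta)\ge\kappa2^j$, lying within $2^j$ of $x_1$ for even $j$ and of $x_2$ for odd $j$. Consider the path from $x$ whose $j$th edge keeps one coordinate equal to $s_j$ and moves the other from $s_{j-1}$ to $s_{j+1}$. Its length up to the end of that edge is at most $2^{j+3}$. Parametrized by length, it therefore satisfies $\operatorname{dist}(\gamma(t),Z)\ge ct$ for all $t\ge0$, with $c=\kappa/8$. Define
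$$f(x)=\max_\gamma\ \inf_{t\ge0}\big(\operatorname{dist}(\gamma(t),Z)-ct\big),$$
where $\gamma$ runs over the $1$-Lipschitz curves on $[0,\infty)$ issuing from $x$. The maximum exists by the Arzelà–Ascoli theorem.

We have $0\le f\le\operatorname{dist}(\cdot,Z)$, and translating curves shows that $f$ is $1$-Lipschitz. Along an optimal curve, $f(\gamma(t))\ge f(x)+ct$. Put $u(x,y)=f(x)-f(y)$. Both $u$ and $-u$ have ascending slope at least $c$ everywhere, so $u$ is regular by Proposition 2.1.

Suppose that $b$ is expanding and $\langle u',b\rangle\ge1$ near the origin. Let $\eta\ge0$ be a test function there, equal to $1$ on a smaller neighborhood $V$. Testing with $\eta\min\{(u+2t)^+,4t\}$ gives
$$\operatorname{vol}\big(V\cap\{|u|<2t\}\big)\le Ct .$$
But this set contains the part of the $t$-neighborhood of $\Delta^4$ lying in $V$. For $t=(3/7)^k$ and large $k$, its volume is at least a fixed multiple of $(6/7)^{4k}$. Since $(6/7)^4>3/7$, we reach a contradiction.

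Finally, our results are finite dimensional, and the fields are obtained by duality, so we know only that they are bounded and measurable. We do not know whether they can be chosen semialgebraic when $F$ is semialgebraic.
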